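# When Order Beats Balance: Optimal Group Schedules for Gradient Descent under Spurious Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Under linear spurious correlations, $T$ steps of gradient descent of size $h$ leave a group of proportion $\varepsilon$ with an error of about $\kappa/(\varepsilon hT)$. This formula records how much of the group was seen. We ask whether it matters *when* it was seen. For groups with one support vector each, we determine the constants $\kappa$ that can be reached by reordering a fixed budget. The answer is explicit for any two groups, and for any number of mutually conflicting groups.

If two support vectors form an acute angle, reordering removes the factor $1/\varepsilon$. If they also have equal norms, the balanced budget becomes the unique *worst* one for the worst-group error. If the angle is not acute, the factor $1/\varepsilon$ is unavoidable. Our lower bounds cover all schedules in a noise-free aligned model, and all schedules with a warm-up in general. Finally, beating the best constant mixture requires knowing $T$ in advance.

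## 1 Introduction

A classifier trained by empirical risk minimization learns frequent patterns sooner than rare ones. When a spurious feature is tied to the relevant feature in one way on most of the data and in another way on the rest, the minority group lags behind. The usual remedy is to balance the groups, either throughout training (Idrissi et al., 2022) or while retraining the last layer (Kirichenko et al., 2023).

Lompo and Kenfack quantify this lag for a linear layer on frozen features. They state that a group of proportion $\varepsilon$ has error $\kappa/(\varepsilon hT)$ to first order, and conclude that the best proportion is $1/2$. The product $\varepsilon hT$ is the total exposure of the group, which suggests that only exposure counts. This reading is correct for the two opposite isometric alignments of their detailed computation, because those groups do not interact.

In this work we fix the exposures and let the order vary. Our starting point is that the products "exposure × error" follow a switched *affine* system, in which $\varepsilon$, $h$ and $T$ no longer appear. We prove that the reachable set of this system describes what gradient descent can achieve, and we then compute that set.

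## 2 Problem Setup

There are $m\ge2$ groups. In group $g$, the spurious features are $\mathbf s=A_g\mathbf r+\xi$, where $\mathbf r$ denotes the relevant features and $\xi$ is noise. For a label $y\in\{-1,1\}$, put $z=y(\mathbf r,\mathbf s)$. The law $\mu_g$ of $z$ in group $g$ may be empirical or continuous, and has compact support. With $\sigma(u)=1/(1+e^{-u})$, the loss and the error of the group are

$$L_g(w)=\mathbb E_g\log(1+e^{-w^\top z}),\qquad E_g(w)=\mathbb E_g\,\sigma(-w^\top z).$$

Thus $E_g$ is the mean probability given to the wrong label. A *schedule* is a sequence of probability vectors $\pi^t$ on the groups. For an arbitrary fixed $h>0$, it produces the iterates

$$w^0=0,\qquad w^{t+1}=w^t-h\sum_g\pi^t_g\nabla L_g(w^t).\tag{1}$$

The *exposure* of group $g$ is $N_g(t)=h\sum_{k<t}\pi_g^k$. We assume that the data are separable, and let $\hat w$ minimize $\|w\|$ subject to $w^\top z\ge1$ on all supports.

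**Assumption 2.1** (One support vector per group). *The hyperplane $\hat w^\top z=1$ meets the support of $\mu_g$ in exactly one point $x_g$. These points are linearly independent, and $\hat w=\sum_g\kappa_gx_g$ with all $\kappa_g>0$.*

This assumption is in force unless stated otherwise. The Gram matrix $K_{gj}=x_g^\top x_j$ satisfies

$$K\kappa=\mathbf 1,\qquad \textstyle\sum_g\kappa_g=\|\hat w\|^2.$$

Two distinct groups *cooperate* if $K_{gj}>0$, and *conflict* if $K_{gj}\le0$.

**Definition 2.2** (Reordering). *A* budget *is a positive probability vector $(\varepsilon_g)$. A* reordering *of it is a family of schedules, one for each horizon $T$, with $N_g(T)/(hT)\to\varepsilon_g$. The reordering* attains *$P\in[0,\infty)^m$ if*

$$E_g(w^T)\le\frac{P_g+o(1)}{\varepsilon_g\,hT}\qquad\text{for all }g.$$

*A family of schedules has a* warm-up *if its first $\lfloor\tau T\rfloor$ steps use one positive vector $\pi$, where $\tau>0$ and $\pi$ do not depend on $T$.*

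For two groups we write the budget as $(1-\varepsilon,\varepsilon)$, with group 2 as the minority. The following model extends the symmetric noise-free setting in the appendix of Lompo and Kenfack.

**Definition 2.3** (Aligned model). *The model is* aligned *if $\xi=0$ and there is a vector $v$ such that, with $Z=y\,v^\top\mathbf r$ and for all $g,j$:*

1. *$Z\in[1,\alpha]$ almost surely, and $\mathbb P_g(Z\le1+x)\ge c_0x^{k_0}$ for $x\in(0,1]$, with constants $\alpha,c_0,k_0>0$;*
2. *$\mathbb E_g[y\mathbf r\mid Z]=Zv/\|v\|^2$ and $A_g^\top A_jv\in\mathbb Rv$.*

The second condition is automatic when $\mathbf r$ is scalar. In an aligned model, the iterates and errors are those of the data $z=Zx_g$ with $x_g=(v,A_gv)/\|v\|^2$ (Appendix A). We impose Assumption 2.1 on these reduced data, where it says that $K$ is invertible and $K^{-1}\mathbf 1>0$. For example, two isometries with $A_2v\ne\pm A_1v$ give cooperating groups with $K_{11}=K_{22}$. Opposite isometries give $K_{12}=0$.

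## 3 Related Works

**Implicit Bias and Reweighting.** Gradient descent on separable data converges in direction to $\hat w$ (Soudry et al., 2018; Ji and Telgarsky, 2018). Sample weights that converge to positive limits do not change this direction (Zhai et al., 2023). The constant-mixture law in Theorem 4.1(i) is the one stated by Lompo and Kenfack, and for finite data it is implicit in Soudry et al. We prove it only because we need it in our setting.

**Order of Training Data.** Choi et al. (2023) observe that order matters under imbalance, and Deng et al. (2023) begin with a balanced subset to resist spurious features. Evron et al. (2023) describe sequential training of linear classifiers through projections. Jung et al. (2025) treat cycles of fixed length, prove a loss of order $1/t$, and relate forgetting to the signs of inner products between tasks. The idea that such signs govern transfer thus predates our work.

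**Optimal Schedules.** Rukhovich et al. (2025) pose the fixed-budget ordering problem for general losses and give a necessary condition for local optimality. Mori et al. (2024) compute task schedules for teacher–student networks by iterating Pontryagin's equations. Wen et al. (2026) optimize the data schedule for one target domain in a diffusion model of SGD. To our knowledge, the globally optimal trade-off between group errors in separable classification had not been determined.

## 4 Main Results

Informally, adding $x_j\,ds$ to $w$ multiplies $E_g$ by $e^{-K_{gj}ds}$ and uses an exposure $ds/E_j$ of group $j$. The products $P_g=N_gE_g$ should therefore follow

$$\frac{dP_g}{ds}=\mathbb 1\{g=j\}-K_{gj}P_g,\qquad g=1,\dots,m.\tag{2}$$

Let $\Phi_j^s$, for $s\ge0$, be the flow of (2). Define

$$\mathcal R=\text{closure of }\big\{P:\ P\ge\Phi_{j_k}^{s_k}\circ\dots\circ\Phi_{j_1}^{s_1}(\kappa)\text{ for some }k,\ j_i,\ s_i\big\},$$

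where inequalities are coordinatewise. The flows preserve order, so $\mathcal R$ is the smallest closed and upward closed set that contains $\kappa$ and is invariant under them.

**Theorem 4.1.** *The following hold for every budget and every $h>0$.*

*(i) The constant schedule $\pi^t_g=\varepsilon_g$ gives $\varepsilon_ghT\,E_g(w^T)\to\kappa_g$.*

*(ii) Every $P\in\mathcal R$ is attained by a reordering.*

*(iii) Consider any family of schedules with $\max_gE_g(w^T)=O(1/T)$. If it has a warm-up, or if the model is aligned, then every limit point of $\big(N_g(T)E_g(w^T)\big)_g$ lies in $\mathcal R$.*

In the aligned model, $\mathcal R$ is therefore exactly the set of attainable constants. In general, the proof shows that it is the closure of the constants attainable with a warm-up. Below, "optimal" refers to these two classes of schedules. Proofs not given here are in the Appendix.

For two groups, write $c_1=K_{12}/K_{11}$ and $c_2=K_{12}/K_{22}$. Both are smaller than 1 because $\kappa>0$.

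**Theorem 4.2** (Two cooperating groups). *Let $m=2$ and $K_{12}>0$. In the coordinates $p=K_{11}P_1$ and $q=K_{22}P_2$,*

$$\mathcal R=\big\{p,q\ge0:\ \ q\ge(1-p)_+^{c_1}\ \text{ or }\ p\ge(1-q)_+^{c_2}\big\}.$$

In particular, $(1/K_{11},0)$ is attainable. However small $\varepsilon$ is, the minority error can be made $o(1/T)$, while the majority error keeps the constant of a group trained alone on $x_1$.

Let $\omega(\varepsilon)=\min_{P\in\mathcal R}\max\{P_1/(1-\varepsilon),\,P_2/\varepsilon\}$. The optimal worst-group error at budget $\varepsilon$ is then $\omega(\varepsilon)/(hT)$ to first order.

**Corollary 4.3** (Balancing is worst). *Let $K_{11}=K_{22}=k$ and $c=K_{12}/k>0$. Let $\nu\in(0,1)$ solve $\nu=(1-\nu)^c$. Then, for every $\varepsilon\ne1/2$,*

$$\frac1k\le\omega(\varepsilon)<\omega(1/2)=\frac{2\nu}{k}<\frac{2}{(1+c)k},$$

*and $\omega(\varepsilon)\to1/k$ as $\varepsilon\to0$. The rightmost value is that of the best constant mixture, which is the balanced one.*

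*Proof.* The function $-\log x/(1-x)$ is strictly decreasing on $(0,1)$. Hence, for $p,q\in(0,1)$,

$$p+q>1\quad\Longrightarrow\quad\frac{\log p}{\log(1-q)}<\frac{1-p}{q}.\tag{3}$$

Normalize $k=1$. Theorem 4.2 gives $\omega(1/2)=2\nu$. It also gives $\omega\ge1$, because $p+q\ge1$ on $\mathcal R$. Since $\nu>1/2$, Eq. (3) yields $c<(1-\nu)/\nu$, that is, $\nu<1/(1+c)$.

The concave function $F(q)=q+(1-q)^c$ has $F'(\nu)=1-c\nu/(1-\nu)>0$, so it increases strictly on $[0,\nu]$. For $\varepsilon<1/2$, choose $q\in(0,\nu)$ with $q/F(q)=\varepsilon$. The point $((1-q)^c,q)\in\mathcal R$ shows that $\omega(\varepsilon)\le F(q)<2\nu$, and $F(q)\to1$ as $\varepsilon\to0$. The case $\varepsilon>1/2$ is symmetric. The last claim follows from $\kappa_1=\kappa_2=1/(1+c)$. □

For two isometries with $A_1v\perp A_2v$ we have $c=1/2$. The limits of $k\,hT\max_gE_g(w^T)$ are then:

| Budget | Constant mixture | Optimal order |
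|---|---|---|
| $\varepsilon=0.5$ | 1.333 | 1.236 |
| $\varepsilon=0.05$ | 13.33 | 1.025 |

Conflicting groups behave differently. For $u\in\mathbb R^m$ and $\lambda\in(0,\infty)^m$, set

$$\Psi(u)=\tfrac12\min\{\|w\|^2:\ w^\top x_g\ge u_g\ \forall g\},\qquad V(\lambda)=\int_{\mathbb R}e^{s}\,\Psi(\log\lambda-s\mathbf 1)\,ds.$$

Thus $\Psi$ is the value of a support vector machine with group-dependent margins.

**Theorem 4.4** (Conflicting groups). *If all pairs of groups conflict, then $\mathcal R$ is the convex set*

$$\mathcal R=\{P:\ \lambda^\top P\ge V(\lambda)\ \text{ for all }\lambda\in(0,\infty)^m\},$$

*and $P_g\ge1/K_{gg}$ on it. For $m=2$, it is the closure of the set of points above the two curves $s\mapsto\Phi_1^s(\kappa)$ and $s\mapsto\Phi_2^s(\kappa)$.*

No order then removes the factor $1/\varepsilon_g$. For two conflicting groups, it is optimal to mix them and finish with a block of one of them.

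We now optimize the budget as well. We always have $hT\max_gE_g\ge\sum_gN_gE_g$, and a budget proportional to $P+\eta\mathbf 1$ with small $\eta>0$ nearly gives equality. By Theorem 4.1, the optimal worst-group constant is therefore $\kappa^\star=\min_{P\in\mathcal R}\sum_gP_g$. The best constant mixture is proportional to $\kappa$ and gives $\|\hat w\|^2$.

**Theorem 4.5** (The value of knowing the horizon).

*(i) We have $1/\max_g\|x_g\|^2\le\kappa^\star\le\|\hat w\|^2$. The left inequality is an equality if a group with the longest $x_g$ cooperates with all the others. The right inequality is an equality if all pairs conflict, and it is strict if $\sum_g\kappa_gx_gx_g^\top$ has an eigenvalue in $(0,1)$.*

*(ii) Even without Assumption 2.1, every single infinite schedule satisfies*

$$\limsup_{t\to\infty}\ ht\max_gE_g(w^t)\ge\|\hat w\|^2.$$

For cooperating groups, the margin thus disappears from the optimal constant, and the gain $\|\hat w\|^2/\kappa^\star$ can be arbitrarily large. Part (ii) covers every rule, adaptive or not, that chooses the group weights without reference to $T$.

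The next result measures how little minority data suffices.

**Proposition 4.6** (Exact minority exponent). *Consider two cooperating groups in the aligned model, and let $\theta\in(0,1]$. Run $T_2=T^{\theta+o(1)}\le T/2$ steps on the minority, then $T-T_2$ steps on the majority. Then*

$$E_1(w^T)\sim\frac1{K_{11}h(T-T_2)},\qquad E_2(w^T)=T^{-c_1-\theta(1-c_1c_2)+o(1)}.$$

*No schedule with $N_2(T)\le T^{\theta+o(1)}$ has a better minority exponent.*

The minority is therefore the better-fitted group as soon as $\theta>(1-c_1)/(1-c_1c_2)$. This threshold is below 1, and equals $2/3$ in the example above.

The factor $1/\varepsilon$ can also be removed when groups have several support vectors.

**Proposition 4.7** (Several support vectors). *In place of Assumption 2.1, consider a finite dataset whose support vectors are linearly independent, have positive multipliers, and occur in each of two groups. Let $\hat w'$ be the maximum-margin solution for the majority's support vectors alone. Suppose that $\hat w'^\top x>0$ for every minority support vector $x$. Then every budget has a reordering that attains $(\|\hat w'\|^2,0)$, and $\|\hat w'\|<\|\hat w\|$.*

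## 5 Impact of Group Order on Generalization Under Distribution Shift

Following Lompo and Kenfack, we evaluate two groups with unchanged laws and equal weights, so the risk is $\mathcal L_{\rm bal}=\frac12(L_1+L_2)$. The constant schedule gives

$$2hT\mathcal L_{\rm bal}(w^T)\to\frac{\kappa_1}{1-\varepsilon}+\frac{\kappa_2}{\varepsilon}.$$

We always have $L_g\ge E_g$, and $L_g\sim E_g$ after a warm-up (Lemma A.2 and Section B.2). Optimal reordering therefore replaces this limit by the minimum of $P_1/(1-\varepsilon)+P_2/\varepsilon$ over $\mathcal R$. For $\varepsilon\le1/2$, this minimum equals

$$\begin{cases}\displaystyle\min\Big\{\frac1{K_{11}(1-\varepsilon)},\ \frac1{K_{22}\,\varepsilon}\Big\},&K_{12}>0,\\[3mm]\displaystyle\frac1\varepsilon\Big[\frac1{K_{22}}+(1-c_2)\,\kappa_1\Big(\frac{\varepsilon}{1-\varepsilon}\Big)^{1/(1-c_2)}\Big],&K_{12}\le0.\end{cases}$$

In the first case, $\mathcal R$ lies in $\{p+q\ge1\}$ and contains both corners. In the second, Step 4 of Appendix D places the minimizer on the curve

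$$\Phi_2^s(\kappa)=\big(\kappa_1\zeta^{c_2},\ 1/K_{22}-c_2\kappa_1\zeta\big),\qquad\zeta=e^{-K_{22}s},$$

and the minimum occurs at $\zeta^{1-c_2}=\varepsilon/(1-\varepsilon)$. The optimal constant thus stays bounded as $\varepsilon\to0$ if and only if the groups cooperate.

## 6 Discussion

Our results concern the probabilistic error and the loss, at a fixed step size and as $T\to\infty$. They do not concern the 0–1 error, and weak cooperation may need a very long horizon to pay off.

Three questions remain open. Outside the aligned model, a schedule without a warm-up may steer toward a different separator, and Theorem 4.1(iii) does not cover it. For three or more groups that do not all conflict, we have no closed form for the whole of $\mathcal R$. With several support vectors per group, Proposition 4.7 gives only a sufficient condition.

## 7 Conclusion

The constants in the law $\kappa/(\varepsilon hT)$ are one point of a region determined by the Gram matrix of the support vectors. When two groups conflict, the minority pays the factor $1/\varepsilon$ in any order. When they cooperate, the factor comes from mixing them at a constant rate, and presenting the minority early removes it.

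## References

D. Choi et al. Order matters in the presence of dataset imbalance for multilingual learning. *NeurIPS*, 2023.

R. W. Cottle, J.-S. Pang, and R. E. Stone. *The Linear Complementarity Problem*. Academic Press, 1992.

Y. Deng, Y. Yang, B. Mirzasoleiman, and Q. Gu. Robust learning with progressive data expansion against spurious correlation. *NeurIPS*, 2023.

I. Evron et al. Continual learning in linear classification on separable data. *ICML*, 2023.

B. S. Goh. Global stability in many-species systems. *The American Naturalist*, 111, 1977.

B. Y. Idrissi, M. Arjovsky, M. Pezeshki, and D. Lopez-Paz. Simple data balancing achieves competitive worst-group-accuracy. *CLeaR*, 2022.

Z. Ji and M. Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.

H. Jung, H. Cho, and C. Yun. Convergence and implicit bias of gradient descent on continual linear classification. *ICLR*, 2025.

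P. Kirichenko, P. Izmailov, and A. G. Wilson. Last layer re-training is sufficient for robustness to spurious correlations. *ICLR*, 2023.

B. A. Lompo and P. Kenfack. Characterizing gradient descent dynamics under spurious correlations. Preprint.

F. Mori, S. Sarao Mannelli, and F. Mignacco. Optimal protocols for continual learning via statistical physics and control theory. arXiv:2409.18061, 2024.

A. Rukhovich, A. Podolskiy, and I. Piontkovskaya. Commute your domains: Trajectory optimality criterion for multi-domain learning. arXiv:2501.15556, 2025.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19(70), 2018.

H. Wen, K. Luo, T. Yan, W. Chen, and K. Lyu. Data schedules and learning rate schedules should be designed together. arXiv:2610.29348, 2026.

R. Zhai, C. Dan, J. Z. Kolter, and P. Ravikumar. Understanding why generalized reweighting does not improve over ERM. *ICLR*, 2023.

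# Appendix

## A Notations and Basic Estimates

Let $D$ bound $\|z\|$ on the supports, and put $\gamma=1/\|\hat w\|$. Write $L^t=\sum_g\pi_g^tL_g$ and $e_t=\sum_g\pi_g^tE_g(w^t)$. Note that $E_g\le\min(1,L_g)$ and $\|\nabla\log E_g\|\le D$.

**Lemma A.1.** *Without Assumption 2.1, for every schedule and every $w$,*

$$\|w^{t+1}-w^t\|\le hDe_t,\qquad \hat w^\top(w^{t+1}-w^t)\ge he_t,\tag{4}$$

$$\|w^{t+1}\|^2-\|w^t\|^2\le2he_t\log(1/e_t)+h^2D^2e_t^2,\tag{5}$$

$$\|w^{t+1}-w\|^2-\|w^t-w\|^2\le2h\big(L^t(w)-L^t(w^t)\big)+h^2D^2e_t^2,\tag{6}$$

$$-\log\max_gE_g(w)\le(\gamma+o(1))\|w\|\quad\text{as }\|w\|\to\infty.\tag{7}$$

*Proof.* Eq. (4) follows from $-\nabla L_g=\mathbb E_g[\sigma(-w^\top z)z]$. For (5), expand the square, use $u\le\log(1/\sigma(-u))$, and apply Jensen's inequality to $x\log(1/x)$. Eq. (6) follows from the convexity of $L^t$.

For (7), some point $z_0$ in the support of some group has $w^\top z_0\le\gamma\|w\|$. By compactness, all balls of radius $\eta$ centred on a group's support have mass at least some $c_\eta>0$ in that group. Hence $\max_gE_g(w)\ge\frac12c_\eta e^{-(\gamma+\eta)\|w\|}$. □

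**Lemma A.2.** *If $\|w\|\to\infty$ and $w/\|w\|\to\gamma\hat w$, then*

$$L_g/E_g\to1,\qquad-\nabla L_g/E_g\to x_g,\qquad-\nabla\log E_g\to x_g.$$

*Proof.* The margins $u=w^\top z$ tend to infinity uniformly on the supports. Thus $\log(1+e^{-u})$, $\sigma(-u)$ and $\sigma(u)\sigma(-u)$ all equal $(1+o(1))e^{-u}$. Outside any neighbourhood of $x_g$, the support satisfies $\hat w^\top z\ge1+\delta$ for some $\delta>0$, whereas $\{\hat w^\top z<1+\delta/2\}$ has positive mass. The probability measure proportional to $e^{-w^\top z}d\mu_g$ therefore concentrates at $x_g$. □

**Reduction of the aligned model.** Definition 2.3 gives $z^\top x_j=ZK_{gj}$ in group $g$, and $\mathbb E_g[z\mid Z]=Zx_g$. For $w$ in the span of the $x_j$, the margins and gradients are therefore those of the data $Zx_g$. By induction, the iterates stay in this span.

## B Proof of Theorem 4.1

### B.1 Constant Schedules

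**Step 1: Direction.** We use a margin argument in the style of Ji and Telgarsky (2018). Put $\Sigma_t=h\sum_{k<t}e_k$. If $\Sigma_t$ were bounded, $w^t$ would converge by (4) and $e_t$ would have a positive limit, which is absurd. Hence $\hat w^\top w^t\ge\Sigma_t\to\infty$.

Since $e_t\ge\min_g\varepsilon_g\cdot\max_gE_g(w^t)$, Eqs. (5) and (7) give $\|w^{t+1}\|-\|w^t\|\le(\gamma+o(1))he_t$. Thus $\|w^t\|\le(\gamma+o(1))\hat w^\top w^t$. This forces $w^t/\|w^t\|\to\gamma\hat w$ and $e_t\to0$.

**Step 2: Order of the errors.** Set $a_g^t=h\pi_g^tE_g(w^t)$, so that $\sum_ga_g^t=he_t$. Lemma A.2, applied along the segment from $w^t$ to $w^{t+1}$, gives

$$\log E_g(w^{t+1})-\log E_g(w^t)=-(Ka^t)_g+o(e_t).\tag{8}$$

Therefore $he_{t+1}-he_t=-(a^t)^\top Ka^t+o(e_t^2)$. Moreover $\|\sum_ga_g^tx_g\|\ge\gamma he_t$. So $1/e_t$ eventually grows by at least a fixed amount per step, and $e_t=O(1/t)$.

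**Step 3: Constants.** The vector $P^t=ta^t$ is bounded, and (8) gives

$$\log P_g^{t+1}-\log P_g^t=t^{-1}\big[(K(\kappa-P^t))_g+o(1)\big].$$

Take the classical Lotka–Volterra Lyapunov function $H(P)=\sum_g[P_g-\kappa_g-\kappa_g\log(P_g/\kappa_g)]$ (Goh, 1977). Then

$$H(P^{t+1})-H(P^t)=t^{-1}\big[-(P^t-\kappa)^\top K(P^t-\kappa)+o(1)\big].$$

For each $\eta>0$, the quadratic form is bounded away from zero on $\{H\ge\eta\}$. The increments tend to zero and $\sum1/t=\infty$, so $\limsup H(P^t)\le\eta$. Hence $P^t\to\kappa$, which proves (i).

### B.2 Dynamics After a Warm-up

Let $t_0=\lfloor\tau T\rfloor$. By Section B.1 and Lemma A.2, there is a constant $C$ with $2hT\max_gL_g(w^{t_0})\le C^2$.

As long as $\|w^t-w^{t_0}\|\le C$, the Lipschitz bound on $\log E_g$ gives $e_t=O(1/T)$. For large $T$ we then have $h^2D^2e_t^2\le2hL^t(w^t)$. By (6), the squared distance to $w^{t_0}$ grows by at most $C^2/T$ at this step. By induction, $\|w^t-w^{t_0}\|\le C$ for all $t_0\le t\le T$, whatever the schedule.

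Consequently (8) holds uniformly on this range, with error $o(1/T)$. The products $P_g^t=N_g(t)E_g(w^t)$ are bounded and satisfy $P^{t_0}\to\kappa$. The identity $P_g^{t+1}=(P_g^t+a_g^t)E_g(w^{t+1})/E_g(w^t)$ now gives

$$P_g^{t+1}=P_g^t+a_g^t-P_g^t\,(Ka^t)_g+o(1/T).\tag{9}$$

### B.3 Attaining the Region

Let $\pi^t$ be a piecewise constant function of $t/T$ that begins with a warm-up, and put $n_g=N_g/(hT)$. Then $a_g^t=T^{-1}\pi_g^tP_g^t/n_g$, and $n_g$ is bounded away from zero after $t_0$. So (9) is a convergent Euler scheme for

$$\dot n_g=\pi_g,\qquad\dot b_g=\pi_gP_g/n_g,\qquad\dot P_g=\dot b_g-P_g(K\dot b)_g,\tag{10}$$

started at time $\tau$ from $n=\tau\pi$, $b=0$ and $P=\kappa$.

While only group $j$ is used, $P$ follows $\Phi_j$ with $ds=P_j\,d\log n_j$. Moving from a positive vector $Q$ to $\Phi_j^s(Q)$ thus multiplies $n_j$ by

$$\exp\int_0^s\frac{ds'}{\Phi_j^{s'}(Q)_j}.$$

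This factor is finite and does not depend on $n$. Realizing a given finite composition of flows from $\kappa$ therefore multiplies each $n_g$ by a factor $\Lambda_g\ge1$ that does not depend on the warm-up.

Choose the warm-up so that $\tau\pi_g=\varepsilon_g/\Lambda_g$. The final exposures are then $\varepsilon_g$, the total duration is 1, and the composition is attained. For a general $P\in\mathcal R$, take compositions $P^{(i)}\le P+\mathbf 1/i$ and let $i$ grow slowly enough with $T$. This proves (ii).

### B.4 Converse With a Warm-up

By (9),

$$P^{t+1}=\Phi_m^{a_m^t}\circ\dots\circ\Phi_1^{a_1^t}(P^t)+o(1/T).$$

This composition preserves $\mathcal R$ and is $(1+O(1/T))$-Lipschitz. The distance $\delta_t$ from $P^t$ to $\mathcal R$ thus satisfies $\delta_{t+1}\le(1+O(1/T))\delta_t+o(1/T)$. Since $\delta_{t_0}\to0$, we get $\delta_T\to0$.

### B.5 Converse in the Aligned Model

Write $w^t=\sum_gb_g^tx_g$ and $u^t=Kb^t$. The error $E_g$ depends only on $u_g$, and (1) becomes

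$$d_g^t:=b_g^{t+1}-b_g^t=h\pi_g^tf_g(u_g^t),\qquad f_g(u)=\mathbb E_g[Z\sigma(-Zu)]\le\alpha.$$

**Step 1: A tail estimate.** Let $S_g(u)=\mathbb E_ge^{-(Z-1)u}$. As $u\to\infty$, the law of $Z$ tilted by $e^{-Zu}$ concentrates at 1. Also $1\ge S_g(u)\ge e^{-1}c_0u^{-k_0}$ for $u\ge1$. Hence

$$E_g(u)\sim f_g(u)\sim e^{-u}S_g(u)=e^{-u+O(\log u)},\qquad(\log E_g)'(u)\to-1.\tag{11}$$

The function $\log S_g$ is convex, nonincreasing, and zero at 0. So, as $U\to\infty$ and for $u\ge U-\sqrt U$,

$$\log S_g(u)\le(1-U^{-1/2})\log S_g(U)=\log S_g(U)+o(1).$$

It follows that

$$f_g(u)\,e^{u-U}\le(1+o(1))E_g(U)\qquad\text{uniformly in }u\ge U-\sqrt U.\tag{12}$$

**Step 2: Size of the final iterate.** Put $U_g=u_g^T$. The hypothesis $E_g(w^T)=O(1/T)$ and (11) give $U_g\ge(1-o(1))\log T$.

Sum (6) with $w=\hat w\log T$, for which $L^t(w)\le1/T$. By (4), $h\sum_te_t^2\le\hat w^\top w^T$, so

$$\|w^T-\hat w\log T\|^2\le\|\hat w\|^2\log^2T+2h+hD^2\,\hat w^\top w^T.$$

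Thus $\sum_gb_g^T=\hat w^\top w^T=O(\log T)$.

**Step 3: Comparison with a point of $\mathcal R$.** Call step $t$ *high for $g$* if $u_g^t\ge U_g-\sqrt{U_g}$. At such steps $d_g^t=o(1)$ uniformly.

Starting from $\kappa$, apply for $t=0,\dots,T-1$ the $m$ maps $\Phi_g^{d_g^t}$, taking first the groups for which $t$ is high. Call the result $Q\in\mathcal R$. Let $\tilde b$ be the staircase path from $0$ to $b^T$ that moves the coordinates in this same order. Solving (2) gives

$$Q_g=\kappa_ge^{-U_g}+\int e^{(K\tilde b)_g-U_g}\,d\tilde b_g.$$

When coordinate $g$ moves at a high step, the chosen order ensures that $(K\tilde b)_g=u_g^t+o(1)$. By (12), this move contributes at most $(1+o(1))h\pi_g^tE_g(w^T)$.

At every other step, $(K\tilde b)_g\le U_g-\sqrt{U_g}+O(1)$. By Step 2, these steps contribute $O(b_g^Te^{-\sqrt{U_g}})=o(1)$ in total.

Therefore $Q_g\le N_g(T)E_g(w^T)+o(1)$. Since $\mathcal R$ is closed and upward closed, (iii) follows. □

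## C Proof of Theorem 4.2

After rescaling time, the two flows are

$$\Phi_1:\ (p',q')=(1-p,\,-c_1q),\qquad\Phi_2:\ (p',q')=(-c_2p,\,1-q).$$

**Step 1: Attaining the boundary.** As $s\to\infty$, $\Phi_2^s(\kappa)$ tends to $(p,q)=(0,1)$, so this point lies in $\mathcal R$. Its $\Phi_1$-orbit is the curve $q=(1-p)^{c_1}$. By symmetry, $\mathcal R$ also contains the curve $p=(1-q)^{c_2}$. Hence $\mathcal R$ contains the stated set.

That set is closed and upward closed, and both flows preserve the open quadrant. It remains to show that no concatenation of orbits from $\kappa$ enters

$$O=\{(p,q)\in(0,1)^2:\ I_1<1,\ I_2<1\},\qquad I_1=\frac{q}{(1-p)^{c_1}},\quad I_2=\frac{p}{(1-q)^{c_2}}.$$

**Step 2: An inequality on $O$.** We claim that

$$(1-p)(1-q)>c_1c_2\,pq\qquad\text{on }O.\tag{13}$$

If $p+q\le1$, the left side is at least $pq$, and $c_1c_2<1$. If $p+q>1$, then $I_2<1$ and (3) give $c_2<\log p/\log(1-q)<(1-p)/q$. Symmetrically, $c_1<(1-q)/p$. Multiplying proves (13).

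At $\kappa$, the relation $K\kappa=\mathbf 1$ reads $1-p=c_2q$ and $1-q=c_1p$. The two sides of (13) are then equal, so $\kappa\notin O$.

**Step 3: No path enters $O$.** The function $I_1$ is constant along $\Phi_1$. Along $\Phi_2$, Eq. (13) gives

$$(\log I_1)'=\frac{1-q}{q}-\frac{c_1c_2\,p}{1-p}>0\qquad\text{on }O.$$

The symmetric statements hold for $I_2$. So $\max(I_1,I_2)$ is nondecreasing along both flows inside $O$.

Suppose that a path from $\kappa$ ends in $O$, with final value $\max(I_1,I_2)=J<1$. After its last time outside the open set $O$, it satisfies $q\le J(1-p)^{c_1}$ and $p\le J(1-q)^{c_2}$. By continuity, these inequalities hold at that last time too. They give $p,q\le J<1$ and place the point in $O$, a contradiction. □

## D Proof of Theorem 4.4

By duality, $\Psi(u)=\max_{\beta\ge0}(\beta^\top u-\frac12\beta^\top K\beta)$. Since $K$ is positive definite, the maximizer $\beta(u)$ is unique and Lipschitz in $u$, and $\nabla\Psi=\beta$. It is characterized by

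$$\beta\ge0,\qquad K\beta\ge u,\qquad(K\beta)_g=u_g\ \text{ whenever }\beta_g>0.\tag{14}$$

Put $W(u)=V(e^u)$, so that $\nabla W(u)=\int e^s\beta(u-s\mathbf 1)\,ds$. Let $\mathcal C$ denote the convex set in the theorem.

**Step 1: $\mathcal R\subset\mathcal C$.** If $\beta_j(u)=0$, then $(K\beta(u))_j\le0$ because the groups conflict. Together with (14), this gives $(K\beta(u))_j\le(u_j)_+$ in all cases. Integrating,

$$(K\nabla W(u))_j\le\int e^s(u_j-s)_+\,ds=e^{u_j}.\tag{15}$$

Since $W(u+s\mathbf 1)=e^sW(u)$, we have

$$W=\mathbf 1^\top\nabla W=\kappa^\top K\nabla W\le\textstyle\sum_g\kappa_ge^{u_g}.$$

Thus $\kappa\in\mathcal C$. Next, let $P\in\mathcal C$ and let $K_j$ be the $j$-th column of $K$. Then

$$\begin{aligned}\sum_ge^{u_g}\Phi_j^s(P)_g&=\sum_ge^{u_g-sK_{gj}}P_g+\int_0^se^{u_j-s'K_{jj}}\,ds'\\&\ge W(u-sK_j)+\int_0^s\big(K\nabla W(u-s'K_j)\big)_j\,ds'=W(u),\end{aligned}$$

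where we used (15). So $\mathcal C$ is invariant. It is also closed and upward closed, hence contains $\mathcal R$.

Likewise, the set $\{P_g\ge1/K_{gg}\}$ is invariant by (2). It contains $\kappa$ because $1=(K\kappa)_g\le K_{gg}\kappa_g$, so it contains $\mathcal R$.

**Step 2: A path formula, valid for any $K$.** Let $b$ be a coordinatewise nondecreasing Lipschitz path on a half-line. Suppose that it starts at $0$ and eventually has velocity $\kappa$. Then

$$\Big(\int e^{-(Kb)_g}\,db_g\Big)_g\in\mathcal R.\tag{16}$$

Indeed, once the velocity is $\kappa$, the remaining part of the integral equals $\kappa_ge^{-(Kb)_g}$. If the initial part of $b$ is a finite staircase, (16) is therefore a composition of flows applied to $\kappa$, with the first segment giving the last flow. The general case follows by approximating the initial part with staircases, since $\mathcal R$ is closed.

**Step 3: $\nabla V(\lambda)\in\mathcal R$.** The map $\beta$ is nondecreasing. This is classical for matrices with nonpositive off-diagonal entries (Cottle et al., 1992), and the argument is short. Let $u\le u'$ and $d=\beta(u)-\beta(u')$. By (14), $(Kd)_g\le0$ wherever $d_g>0$. Hence $0\ge d_+^\top Kd\ge d_+^\top Kd_+$, so $d_+=0$.

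Take $u=\log\lambda$ and $b(s)=\beta(u+s\mathbf 1)$ for $s\ge-\max_gu_g$. This path starts at $0$ and equals $K^{-1}u+s\kappa$ for large $s$, so (16) applies. By (14) and integration by parts,

$$\int e^{-(Kb)_g}\,db_g=e^{-u_g}\int e^{-s}\,db_g(s)=e^{-u_g}\int e^{-s}b_g(s)\,ds=\partial_gV(\lambda).$$

**Step 4: $\mathcal C\subset\mathcal R$.** Let $Q\in\mathcal C$ and $\eta>0$. Since $0\le V(\lambda)\le\lambda^\top\kappa$, the function $V(\lambda)-\lambda^\top Q+\eta\sum_g\log\lambda_g$ has a maximizer in the open simplex. At this point,

$$\partial_gV(\lambda)-Q_g+\eta/\lambda_g=\chi\qquad\text{for all }g$$

for some number $\chi$. The function $V$ is homogeneous of degree one, so averaging with weights $\lambda_g$ gives $\chi=V(\lambda)-\lambda^\top Q+m\eta\le m\eta$. Hence $\nabla V(\lambda)\le Q+m\eta\mathbf 1$. Letting $\eta\to0$ and using Step 3, we obtain $Q\in\mathcal R$.

Homogeneity also shows that $\nabla V(\lambda)$ minimizes $\lambda^\top P$ over $\mathcal R$. For $m=2$, the path of Step 3 first moves only the coordinate $j$ with the larger $\lambda_j$, and has velocity $\kappa$ once both coordinates are positive. So $\nabla V(\lambda)=\Phi_j^s(\kappa)$ for some $s\ge0$, which proves the last claim. □

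## E Proof of Theorem 4.5

**Step 1: The bounds and the equality cases.** The upper bound holds because $\kappa\in\mathcal R$. For conflicting groups it is tight, since $V(\mathbf 1)=\frac12\|\hat w\|^2\int_{-\infty}^0s^2e^s\,ds=\|\hat w\|^2$.

Let $k=\max_gK_{gg}$, which bounds every entry of $K$. Along $\Phi_j$, for $P\ge0$,

$$\frac{d}{ds}\sum_gP_g=1-(KP)_j\ge1-k\sum_gP_g.$$

So $\{P\ge0:\sum_gP_g\ge1/k\}$ is invariant. It contains $\kappa$ because $K\kappa=\mathbf 1$, which proves the lower bound. If $K_{jj}=k$ and all $K_{gj}>0$, the coordinates of $\Phi_j^s(\kappa)$ have a sum that tends to $1/k$.

**Step 2: The spectral condition.** Let $x=\sum_gd_gx_g$ be an eigenvector of $M=\sum_g\kappa_gx_gx_g^\top$ with eigenvalue in $(0,1)$. Let $\phi\ne0$ be smooth with compact support in $(0,\infty)$. For small $\eta$, Eq. (16) applies to $b(s)=s\kappa+\eta\phi(s)d$. The resulting point satisfies

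$$\begin{aligned}\sum_gP_g&=\int_0^\infty e^{-s}\sum_ge^{-\eta\phi\,(Kd)_g}(\kappa_g+\eta\phi'd_g)\,ds\\&=\|\hat w\|^2+\frac{\eta^2}{2}\big(x^\top Mx-\|x\|^2\big)\int_0^\infty e^{-s}\phi^2\,ds+O(\eta^3).\end{aligned}$$

Here we used $K\kappa=\mathbf 1$, $\int e^{-s}\phi'=\int e^{-s}\phi$ and $2\int e^{-s}\phi\phi'=\int e^{-s}\phi^2$. The coefficient of $\eta^2$ is negative, so $\kappa^\star<\|\hat w\|^2$.

**Step 3: Infinite schedules.** Suppose that $\max_gE_g(w^t)\le C/(ht)$ for all large $t$. The function $x\log(1/x)$ increases near 0, so (5) gives

$$\|w^{t+1}\|^2-\|w^t\|^2\le(2C+o(1))\frac{\log t}{t}.$$

Hence $\|w^t\|^2\le(C+o(1))\log^2t$. On the other hand, $\|w^t\|\to\infty$ and (7) gives $\log t\le(\gamma+o(1))\|w^t\|$. Therefore $C\ge\gamma^{-2}=\|\hat w\|^2$. □

## F Proof of Proposition 4.6

We use the notation of Section B.5.

**Step 1: The two-block schedule.** By (11), as $u_g\to\infty$, a step on group $g$ alone increases $1/E_g$ by $(1+o(1))hK_{gg}$. After the first block we thus have $u_2=(\theta+o(1))\log T$ and $u_1=c_2u_2$. In particular, $u_1\to\infty$ and $1/E_1=T^{c_2\theta+o(1)}=o(T)$.

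After the second block, $1/E_1\sim hK_{11}(T-T_2)$ and $u_1\sim\log T$. During this block, $u_2$ gains $c_1$ times what $u_1$ gains. It therefore ends at $[\theta+c_1(1-c_2\theta)+o(1)]\log T$, and (11) gives the stated error.

**Step 2: Optimality.** Fix $\theta'\in(\theta,1/c_2)$ and set $\ell=\theta'\log T$. Both $u_1$ and $u_2$ are nondecreasing with bounded increments, and $f_g(u)\le\alpha e^{-u}$ for $u\ge0$. We claim that

$$u_2^T\le\ell+c_1(\log T-c_2\ell)+O(1).\tag{17}$$

This is clear if $u_2$ never reaches $\ell$. Otherwise, let $t_*$ be the first time it does. After $t_*$, the coefficient $b_2$ gains at most $\alpha e^{-\ell}N_2(T)=O(1)$. Likewise, the steps taken while $u_1\ge\log T$ add $O(1)$ to $b_1$. Hence

$$u_1^T\le\max(u_1^{t_*},\log T)+O(1),\qquad u_2^T=\ell+c_1(u_1^T-u_1^{t_*})+O(1).$$

Moreover $u_1-c_2u_2=K_{11}(1-c_1c_2)b_1\ge0$, so $u_1^{t_*}\ge c_2\ell$. This proves (17). Let $\theta'\downarrow\theta$ and apply (11). □

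## G Proof of Proposition 4.7

**Step 1: Reduction to cells.** Split each group into cells containing one support vector each. The cells satisfy Assumption 2.1, and a schedule on groups is a schedule on cells. The product $N_gE_g$ of a group is the sum of the products of its cells.

Use a warm-up with scaled exposures $\delta$ for the majority and $\varepsilon$ for the minority, then train on the majority alone. Let $s$ be the scaled majority exposure divided by $\delta$, so that $s$ runs from 1 to $(1-\varepsilon)/\delta$. Index majority cells by $j$ and minority cells by $i$, and put $\rho=\sum_jb_jx_j$. Eq. (10) gives

$$P_j=s\kappa_je^{-x_j^\top\rho},\qquad P_i=\kappa_ie^{-x_i^\top\rho},\qquad\rho'(s)=\sum_j\kappa_je^{-x_j^\top\rho}x_j,\qquad\rho(1)=0.$$

The equation for $\rho$ does not involve $\delta$.

**Step 2: The limit $\delta\to0$.** Let $G=\sum_j\kappa_je^{-x_j^\top\rho}$. Since $\hat w'^\top\rho'\ge G$, we have $G'=-\|\rho'\|^2\le-G^2/\|\hat w'\|^2$. Thus $G(s)\le\|\hat w'\|^2/(s-1)$. Consequently

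$$\limsup_{s\to\infty}\sum_jP_j\le\|\hat w'\|^2,\qquad x_j^\top\rho\ge\log s-O(1).$$

Jensen's inequality gives $(\|\rho\|^2)'\le2G\log(G(1)/G)$, so $\|\rho\|\le(\|\hat w'\|+o(1))\log s$. Every limit point of $\rho/\log s$ is therefore feasible for the majority's margin problem and has norm at most $\|\hat w'\|$. By uniqueness, $\rho/\log s\to\hat w'$, and the hypothesis gives $P_i\to0$ for every minority cell.

Letting $\delta\to0$ slowly with $T$ attains $(\|\hat w'\|^2,0)$. Finally, $\hat w$ is feasible for the majority's problem. It differs from $\hat w'$, since it lies outside the span of the $x_j$. Hence $\|\hat w'\|<\|\hat w\|$. □
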